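# The Complexity of Damped Affinity Propagation: Exponential Worst-Case Time and PSPACE-Hardness in Three Dimensions

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

*Affinity Propagation* (AP) is usually credited with a quadratic cost up to logarithmic factors, and its scalable variants are assessed against this figure. This paper shows that its worst-case convergence time is at least exponential. The setting is the standard one: squared Euclidean distances, one penalty shared by all items, messages started at zero, and any constant damping factor in $[1/2,1)$. It is proved that AP on points of $\mathbb R^3$ can simulate any space-bounded Turing machine, using a (very large) constant number of points per tape cell. Firstly, this gives datasets of $N$ points on which the messages converge, but the exemplars keep changing for $2^{\Omega(N)}$ iterations, even after Gaussian noise of inverse-polynomial size is added. Secondly, it is PSPACE-hard to decide whether AP converges, and whether a given item ends up as an exemplar. Yet an optimal clustering of the same datasets can be found in linear time.

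## Categories and Subject Descriptors

I.5.3 [Pattern Recognition]: Clustering—*Algorithms*; F.2.2 [Analysis of Algorithms and Problem Complexity]: Nonnumerical Algorithms and Problems

## General Terms

Algorithms, Theory

## Keywords

Affinity Propagation, Message Passing, Smoothed Analysis, PSPACE

## 1. INTRODUCTION

Many applications need a dataset to be summarized by some of its own items, called *exemplars*. Affinity Propagation, introduced by Frey and Dueck [5], selects exemplars by exchanging messages between all pairs of items until the messages settle. One iteration on $N$ items costs $\mathcal O(N^2)$ operations.

Much effort has gone into lowering this cost. Zhang, Furtlehner, Perez, Germain-Renaud and Sebag [18], motivated by the monitoring of a computing grid, take the complexity of AP to be $N^2\log N$. They replace AP with a hierarchical scheme, and examine how far its exemplars fall from those of AP (see also [7]). Other methods skip unnecessary messages and return exactly what AP would return [6, 14].

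Two questions lie behind this work. How many iterations does AP need? And can its result be obtained by some much cheaper computation? For the $K$-means method, the answers are known: it may need exponentially many iterations [17], and predicting its result is PSPACE-complete [12], but slight noise on the data makes its expected running time polynomial [1]. To our knowledge, no corresponding results were available for AP.

This paper makes three contributions. All concern points of $\mathbb R^3$ with a common penalty, and hold for every damping factor in $[1/2,1)$. Firstly, AP may converge only after $2^{\Omega(N)}$ iterations, on integer data of magnitude $\mathcal O(N)$. Secondly, and in contrast with $K$-means, inverse-polynomial noise does not remove this behaviour. Thirdly, predicting the result of AP is PSPACE-hard. Unless P = PSPACE, no algorithm reproduces it in polynomial time, let alone in quasi-linear time. The three results follow from a single theorem, which states that AP simulates Turing machines and that the simulation tolerates small errors.

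Section 2 recalls AP, states the theorem and derives its consequences. Section 3 builds threshold networks with delays out of AP messages. Section 4 runs a Turing machine on such a network and compares the construction with earlier work. Section 5 discusses limitations and open questions.

## 2. THE COMPLEXITY OF AP

This section defines the algorithm and states the results.

### 2.1 AP with Damping

Let $d(i,k)$ be the Euclidean distance between items $i$ and $k$, and let $s_*>0$ be the penalty for an exemplar. The similarities are $S(i,k)=-d^2(i,k)$ for $i\ne k$, and $S(k,k)=-s_*$. Write $z^+=\max(z,0)$.

AP maintains responsibilities $r_t(i,k)$ and availabilities $a_t(i,k)$, all zero at $t=0$. Iteration $t\ge1$ updates first the former and then the latter, from the *targets*

$$\hat r_t(i,k)=S(i,k)-\max_{k'\ne k}\big(S(i,k')+a_{t-1}(i,k')\big),\tag{1}$$

$$\hat a_t(i,k)=\min\Big(0,\;r_t(k,k)+\sum_{j\ne i,k}r_t(j,k)^+\Big)\ \ (i\neq k),\qquad \hat a_t(k,k)=\sum_{j\ne k}r_t(j,k)^+ .\tag{2}$$

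With damping factor $\lambda$ and $\mu=1-\lambda$, the updates are

$$r_t=\lambda r_{t-1}+\mu\hat r_t,\qquad a_t=\lambda a_{t-1}+\mu\hat a_t .$$

The *evidence* of item $k$ is $r_t(k,k)+a_t(k,k)$. The item is an exemplar at iteration $t$ if its evidence is positive.

In a *run with error $\epsilon$*, each target may be altered arbitrarily by at most $\epsilon$ at each iteration, and $\hat r,\hat a$ then denote the altered targets. This covers rounding errors of size $\mu\epsilon$ on the messages. A run with error 0 is *exact*.

### 2.2 AP Simulates Turing Machines

The machines considered are deterministic and have one binary tape. The head starts on cell 1 in a non-halting state, and moves left or right at each step.

THEOREM 2.1. *For every such machine there are integers $C$ and $s_*$ with the following property. Take an initial tape of $n$ cells which the head never leaves, and let $T\le\infty$ be the number of steps performed. One can compute in time polynomial in $n$ a set of $N\le Cn$ points of $\mathbb Z^3\cap[-Cn,Cn]^3$, with marked items $m_1,\dots,m_n$, for which the following holds.*

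*Move each point by a distance of at most 1, and change $s_*$ by at most 1. Take any $\lambda\in[1/2,1)$ and any run of AP with error 1. Then:*

1. *The set of exemplars changes at iterations $t_1<t_2<\cdots$, one for each step of the machine, where $t_0=0$ and $1/\mu\le t_j-t_{j-1}\le C/\mu$.*
2. *If $T<\infty$, then from iteration $t_T+C/\mu$ on, the evidence of $m_i$ is at least $1$ if cell $i$ finally holds 1, and at most $-1$ otherwise.*
3. *If the run is exact, all messages converge if and only if $T<\infty$.*

The dataset does not depend on $\lambda$. The theorem is proved in Sections 3 and 4.

### 2.3 Consequences

Larger tape alphabets and end markers can be encoded by blocks of bits, so the theorem applies to every computation in linear space.

COROLLARY 2.2. *There are $c>0$ and, for infinitely many $N$, a set of $N$ points in $[0,1]^3$ and a penalty such that, for every $\lambda\in[1/2,1)$, the exact run converges but its exemplars still change after $2^{cN}/\mu$ iterations. With probability tending to 1, this remains true after independent Gaussian noise of standard deviation $N^{-2}$ is added to each coordinate.*

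PROOF. Apply the theorem to a binary counter that halts on overflow, after $2^{\Omega(n)}$ steps. Rescale the points into the unit cube, and the penalty accordingly. This multiplies all messages by one positive constant. The tolerated displacement becomes $\Omega(1/N)$. By a union bound, the noise exceeds it at some point with probability at most $Ne^{-\Omega(N^2)}$. $\square$

COROLLARY 2.3. *Fix $\lambda\in[1/2,1)$. Given points of $\mathbb Z^3$ and an integer penalty, it is PSPACE-hard to decide:*

*(a) whether the exact run converges;*

*(b) whether a given item is an exemplar in the limit, under the promise that the exact run converges and that the limiting evidence of this item is nonzero.*

*If $\lambda$ is rational and messages are rounded after each update to multiples of a fixed $2^{-b}\le\mu$, it is PSPACE-complete to decide whether a given item is an exemplar at an iteration given in binary.*

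PROOF. The truth of quantified Boolean formulas is PSPACE-complete [16] and is decidable in linear space. For (a), use a machine that halts on true formulas and loops on false ones. For (b), use one that always halts and writes its answer in cell 1, and ask about $m_1$.

The second machine halts within $2^{\mathcal O(n)}$ steps, which gives hardness for the rounded run. For membership in PSPACE, let $\Sigma=1+\max|S(i,k)|$. In (1), the choice $k'=i$ bounds $r(i,k)$ above by $\mathcal O(\Sigma)$ for $i\ne k$. Also $r(k,k)\ge-\mathcal O(\Sigma)$. By (2) and then (1), all messages are $\mathcal O(N\Sigma)$ in absolute value, so the rounded run fits in polynomial space. $\square$

The penalty is often set to the median squared distance. This rule does not help.

COROLLARY 2.4. *One can add $12N$ points of $\mathbb R^3$ to the unperturbed dataset of Theorem 2.1 so that $s_*$ is the median squared distance, while statements 1 and 2 remain true.*

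PROOF. Far from the data, place $4N$ points at each corner of an equilateral triangle of squared side $s_*$. More than half of all pairs are now at squared distance $s_*$. Statements 1 and 2 use the data only through Proposition 3.1 below, which allows distant additional items. $\square$

## 3. BUILDING THRESHOLD NETWORKS WITH AP

This section first reduces AP to a recursion on a graph. Long paths of the graph are then shown to act as delay lines, and short heavy paths as threshold units. Finally, the graph is realized in $\mathbb R^3$.

### 3.1 From Items to Graphs

Adding one constant to all similarities does not change (1). They can therefore be replaced by the *gains* $w(i,k)=S(i,k)+s_*$, for which $w(k,k)=0$.

Consider a graph with edge weights $w_e$ and vertex costs $f_v$, all in $[1,U-1]$. Create one item for each edge $e$. For each vertex $v$, create eight items: $v$ itself, a *leaf* $v^\circ$, two *anchors* $v'$ and $v''$, and two leaves for each anchor. The following pairs are *contacts*.

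| Contact | Gain |
|---|---|
| $v$ and an incident edge $e$ | $w_e$ |
| $v$ and $v^\circ$ | $U-f_v$ |
| $v$ and $v'$ | $U$ |
| an anchor and one of its leaves | $2U$ |
| $v'$ and $v''$ | $3U$ |

Every other pair is *far*, meaning that its gain is at most $-4U$. Call $p_t(e,v)=-a_t(e,v)$ the *price* that $v$ asks of $e$. Below, $\pm\epsilon$ denotes a term of absolute value at most $\epsilon$.

PROPOSITION 3.1. *In a run with error $\epsilon\le1/10$, for every edge $e=uv$ and every $t\ge1$,*

$$\hat r_t(e,v)=\min\big(w_e,\,p_{t-1}(e,u)\big)\pm2\epsilon,\tag{3}$$

$$\hat p_t(e,v)=\Big((1-\lambda^t)f_v-\sum_{e'\ni v,\;e'\ne e}r_t(e',v)^+\Big)^+\pm5\epsilon,\tag{4}$$

$$\hat r_t(v,v)=-U\pm2\epsilon,\qquad \hat a_t(v,v)=(1-\lambda^t)(U-f_v)+\sum_{e'\ni v}r_t(e',v)^+\pm3\epsilon.\tag{5}$$

*This also holds in the presence of additional items that are far from all the items above.*

PROOF. Call vertices and anchors *active*, and edges and leaves *passive*. Define the *partner* $\bar\imath$ of an active item $i$ by $v\mapsto v'$, $v'\mapsto v''$ and $v''\mapsto v'$. The gain of $i$ with its partner exceeds all its other gains by at least 1.

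By (2), $a_t(k,k)\ge-\epsilon$, and $a_t(i,k)\le\epsilon$ for $i\ne k$. We show by induction that

$$|a_t(i,\bar\imath)|\le\epsilon\ \text{ for active } i,\qquad |a_t(k,k)|\le\epsilon\ \text{ for passive } k.$$

Assume this before iteration $t$. Then (1) gives the following, at all iterations up to $t$.

* A far pair has a negative responsibility target: take $k'=i$.
* An active item $i$ has a negative target toward every $k\notin\{i,\bar\imath\}$: take $k'=\bar\imath$. Moreover $\hat r(i,i)=-w(i,\bar\imath)\pm2\epsilon$.
* A leaf $j$ of an item $k$ has $\hat r(j,k)=w(j,k)\pm2\epsilon$.

A passive item is in contact only with active items and is nobody's partner. It thus receives no positive responsibility from other items, which gives the second inequality. For an anchor $k$, the sum of $r_t(k,k)$ and the responsibilities from its two leaves is at least $(1-\lambda^t)(4U-3U-6\epsilon)>0$. This gives the first.

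In $\hat r_t(e,v)$, the maximum is attained at $e$ or at $u$, which yields (3). Among the other items, only $v^\circ$ and the incident edges can send a positive responsibility to $v$. Substituting the targets of $r(v,v)$ and $r(v^\circ,v)$ into (2) yields (4) and (5). $\square$

### 3.2 Wires

Let $L$ be a large even integer, and set

$$\epsilon=L^{-2},\qquad \omega=L^{-1/2},\qquad \kappa=\frac{1+\lambda}{1-\lambda}.$$

Iteration $t$ is said to occur at *time* $t/(L\kappa)$. A statement about a time interval refers to all iterations in it. Throughout, $o(1)$ is a quantity that tends to 0 as $L\to\infty$. It may depend on the machine, but it is **uniform in $\lambda$, the tape, the run and the iteration**. In the end $L$ is a constant depending only on the machine.

A *wire* of integer delay $\delta\in[10,800]$ is a path with $\ell=\delta L$ or $\ell=\delta L+1$ edges. Its edge weights and inner vertex costs are all 1. Orient it as $v_0,e_1,v_1,\dots,e_\ell,v_\ell$; what follows applies to both orientations. The *emission* into the wire is

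$$x_t=1-\min\big(1,p_t(e_1,v_0)^+\big)\in[0,1],$$

with the convention $x_t=1/2$ for $t<0$.

Let $\pi$ be the law of $\ell+G_1+\dots+G_{2\ell-1}$, where the $G_i$ are independent and $\Pr(G_i=j)=\mu\lambda^j$ for $j\ge0$. The *signal* of the wire is

$$\xi_t=\sum_y\pi(y)\,x_{t-y}\in[0,1].$$

The law $\pi$ has mean $\ell\kappa-\lambda/\mu$. Its variance is $(2\ell-1)\lambda/\mu^2$, which lies between $\frac29(2\ell-1)\kappa^2$ and $\frac14(2\ell-1)\kappa^2$. Let $Y$ be a sample of $\pi$ divided by $L\kappa$. Chebyshev's inequality gives, for all $\alpha\ge1$,

$$\Pr\big(|Y-\delta|\ge\alpha\omega/2\big)\le2\delta/\alpha^2+o(1).\tag{6}$$

The negative binomial formula gives, for $y\ge\ell$,

$$\frac{\pi(y+1)}{\pi(y)}=\lambda\,\frac{y+\ell-1}{y-\ell+1}=1+\mu\,\frac{(\ell-1)\kappa-y}{y-\ell+1}.\tag{7}$$

This ratio decreases with $y$, so $\pi$ is log-concave.

The Berry–Esseen theorem [4] states that the distribution function of a standardized sum of $m$ independent, identically distributed variables differs from the normal one, $\Phi$, by $\mathcal O(\beta/\sqrt m)$, where $\beta$ is their standardized third absolute moment. Here $\beta$ is bounded, since $G_i$ has kurtosis $9+\mu^2/\lambda\le10$. The normal approximation of $\pi$ therefore has error $o(1)$. In particular, any interval of length $L^{1/4}\kappa$ has $\pi$-mass $o(1)$.

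Call a bounded sequence *slow* if it varies by $o(1)$ over any $L^{1/4}\kappa$ consecutive iterations.

PROPOSITION 3.2. *The signal $\xi$ is slow. From time $1/2$ on, $r_t(e_\ell,v_\ell)$ equals $\xi_t+o(1)$ if $\ell$ is even, and $1-\xi_t+o(1)$ if $\ell$ is odd.*

PROOF. By log-concavity, $\pi(y)-\pi(y-j)$ changes sign only once. The sum of its absolute values is thus at most twice the largest mass of $j$ consecutive integers. Hence $\xi$ is slow.

For sequences vanishing at negative indices, define $(Dz)_t=z_{t-1}$ and $(\mathcal Fz)_t=\mu\sum_{j\ge0}\lambda^jz_{t-j}$. Each message is the image under $\mathcal F$ of its target. Let $\mathbf 1$ be the indicator of $t\ge1$, so that $(\mathcal F\mathbf 1)_t=1-\lambda^t$. Put $K=D\mathcal F^2$, and define

$$z^1_t=(1-x_{t-1})\mathbf 1_t,\qquad z^{j+1}=K(\mathbf 1-z^j).$$

Then $0\le z^j\le\mathbf 1$, so the truncations in (3) and (4) have no effect on these sequences. The truncations are 1-Lipschitz and $\mathcal F$ does not increase the supremum norm. Induction along the wire gives

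$$r_t(e_j,v_j)=(\mathcal Fz^j)_t\pm7j\epsilon,$$

and $7\ell\epsilon=o(1)$.

Let $\chi$ be the solution of $\chi=K(\mathbf 1-\chi)$. It satisfies $\chi_0=\chi_1=0$ and

$$\chi_t-2\lambda\chi_{t-1}+\lambda^2\chi_{t-2}=\mu^2(1-\chi_{t-1})\qquad(t\ge2).$$

Since $\lambda\ge1/2$, there is $\psi\in(0,\pi/2)$ with $\cos\psi=1-\mu^2/(2\lambda)$. Solving the recurrence gives

$$1-2\chi_t=\lambda^t\Big(\cos t\psi+\frac{\mu+\mu^2/2}{\lambda}\cdot\frac{\sin t\psi}{\sin\psi}\Big),\qquad |1-2\chi_t|\le(1+3\mu t)e^{-\mu t}.$$

Thus $\chi_t=1/2+o(1)$ for $t\ge L^{1/4}\kappa$.

Subtracting the recursions for $z^j$ and $\chi$ yields

$$\mathcal Fz^\ell=\mathcal F\chi+(-1)^{\ell-1}\mathcal FK^{\ell-1}(z^1-\chi).$$

The first term is $1/2+o(1)$ from time $1/2$ on. The operator $\mathcal FK^{\ell-1}D$ is convolution with $\pi$. Apart from its sign, the second term is therefore

$$\sum_{j\ge0}\pi(t-j)\,(1-x_j-\chi_{j+1}).$$

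Replacing $\chi_{j+1}$ by $1/2$ costs $o(1)$, because the indices $j\le L^{1/4}\kappa$ carry mass $o(1)$. The sum then becomes $1/2-\xi_t$. $\square$

### 3.3 Hubs, Links and Timers

A *network* consists of hubs, links and timers. Each *hub* has a threshold $\theta$. A *link* joins two hubs, or a hub to itself. A *timer* is attached to a single hub. Each link or timer has a nonzero integer weight $W$ and a delay $\delta$. Thresholds, and the total absolute weight at each hub, are bounded independently of $L$ and of the tape.

The network is turned into a graph as follows.

* A link between two hubs becomes $8|W|$ parallel wires. A link from a hub to itself becomes $4|W|$ wires, and so also has $8|W|$ ends at that hub.
* A timer becomes $8|W|$ wires, each starting at its own dead-end vertex of cost 2.
* All these wires have even length if $W>0$, and odd length if $W<0$.
* A hub with $k$ wire ends becomes a *spine*, which is a path $u_0,\dots,u_{10(k+1)}$. One wire ends at each of the *ports* $u_{10},u_{20},\dots,u_{10k}$. The item $u_0$ is the *flag* of the hub.

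For each hub, put $F=8(\theta+\sum_{W<0}|W|)$, where the sum is over its links and timers. Choose an integer $\Omega\ge|F|+k+1$ valid for all hubs. Spine edges have weight $2\Omega$, and inner spine vertices have cost $2\Omega$. The flag has cost $\Omega+F$ and the last vertex has cost $\Omega$. One can then take $U=2\Omega+1$.

The signal $\xi$ of a link or timer at a hub is the average signal of its $8|W|$ wires oriented toward that hub. The *field* of the hub is

$$h=\sum W\xi-\theta ,$$

summed over its links and timers. At times $\ge1$, the hub is *on* if $h\ge1/4$ and *off* if $h\le-1/4$. It may be neither.

PROPOSITION 3.3. *From time 1 on, the evidence of the flag is $8h+o(1)$. At each port, the argument of the outer positive part in (4), for the wire attached there, is $\rho-8h+o(1)$ for some $\rho\in[0,1]$.*

PROOF. For a port $u_j$, let $\rho_j$ be $\xi$ or $1-\xi$ according to the parity of its wire, as in Proposition 3.2. Put $\rho_j=0$ at the other spine vertices. The $\rho_j$ are slow, and $\sum_j\rho_j-F=8h$.

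The messages in (3)–(5) are bounded. If the target of one of them stays within $o(1)$ of a slow sequence, so does the message after a further time $o(1)$, since $\lambda^{L^{1/4}\kappa}=o(1)$. Apply this to (3) and (4) successively along the spine, from each end. Up to $o(1)$, the responsibilities reaching $u_j$ from the left and from the right are

$$\Omega+(-1)^j\Big(\sum_{i<j}\rho_i-F\Big)\qquad\text{and}\qquad\Omega+(-1)^j\sum_{i>j}\rho_i .$$

Both lie in $[1,2\Omega-1]$, so no truncation occurs. The spine has bounded length, so these estimates hold from time 1 on.

Ports have even index. The argument in (4) is thus $F-\sum_{i\ne j}\rho_i+o(1)=\rho_j-8h+o(1)$. By (5), the evidence of $u_0$ is $-(\Omega+F)+\Omega+\sum_i\rho_i+o(1)=8h+o(1)$. $\square$

PROPOSITION 3.4. *Let $\alpha\ge1$, and let $E=2\delta/\alpha^2+o(1)$.*

*(a) Suppose that a hub is on (respectively off) throughout $[\tau-\delta-\alpha\omega,\ \tau-\delta+\alpha\omega]$. At time $\tau$, the signal that it sends through a link of delay $\delta$ is within $E$ of 1 (respectively 0).*

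*(b) The signal of a timer of delay $\delta$ is within $E$ of $1/2$ up to time $\delta-\alpha\omega$, and within $E$ of 0 from time $\delta+\alpha\omega$ on.*

PROOF. By Proposition 3.3, the price targets toward the wires are $o(1)$ while the hub is on, and at least $2-o(1)$ while it is off. After a time $\omega/2$ in the same state, older targets have weight $o(1)$. The emissions are then $1-o(1)$ and $0$, respectively. Likewise, a dead end has emission $1/2$ before time 0, by convention, and emission 0 from time $\omega/2$ on. Both statements now follow from (6). $\square$

The case $\alpha=1/\omega$ will be used constantly:

> If a hub keeps one state during $[\tau_1,\tau_2]$, its signal through a link of delay $\delta$ reports that state, up to $o(1)$, during $[\tau_1+\delta+1,\ \tau_2+\delta-1]$.

### 3.4 Realization in Three Dimensions

The following geometric statement is proved in the appendix.

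PROPOSITION 3.5. *Suppose that the hubs form $n$ groups of bounded size, arranged in a row, and that links only join equal or adjacent groups. For every sufficiently large fixed $L$, the items of Section 3.1 can be placed in $\mathbb R^3$ so that contacts have exactly their prescribed gains, and all other pairs have gain at most $-5U$. There are $\mathcal O(n)$ points, with coordinates $\mathcal O(n)$ computable to any fixed precision in polynomial time. The penalty is an integer independent of $n$.*

## 4. RUNNING A TURING MACHINE

This section proves Theorem 2.1. Two obstacles must be overcome. Each link acts in both directions with the same weight, whereas a computation must move forward. Moreover, wires blur the switching times, and the blur must not accumulate over exponentially many steps.

### 4.1 The Network

An *instruction* $\iota=(i,q,b)$ consists of a cell, a non-halting state and the bit read. Let $J$ be the number of instructions per cell. Suppose that $\iota$ writes $b'$, moves to cell $i'$ and enters state $q'$. Its *successors* are $(i',q',0)$ and $(i',q',1)$. It has none if $q'$ is halting or $i'$ is outside the tape.

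Set

$$A=150,\qquad B=2J+2,\qquad R=B+3,\qquad Z=\Big\lceil \frac{9R}{\Phi(-A-12)}\Big\rceil .$$

None of these constants depends on $L$. Each cell has a *memory* hub $M_i$ of threshold $B/2$, which stores 1 by being on and 0 by being off. Each instruction has an *input* hub $I_\iota$ of threshold $b+1/2$ and an *output* hub $O_\iota$ of threshold $2R$. The links are as follows.

| Link | Ends | Weight | Delay |
|---|---|---|---|
| drive | $I_\iota$, $O_\iota$ | $Z$ | 10 |
| stop | $I_\iota$, $I_\iota$ | $-2Z$ | 100 |
| read | $M_i$, $I_\iota$ | $2b-1$ | 10 |
| write | $O_\iota$, $M_i$ | $(2b'-1)B$ | 200 |
| hold | $M_i$, $M_i$ | $B$ | 10 |
| call | $O_\iota$, input hub of each successor | $1$ | 500 |

Timers initialize the network. Each input hub has one of weight $-4Z$ and delay 600. Each memory has one of delay 600, with weight $2B$ if its initial bit is 1 and $-2B$ otherwise. The input hub of the first instruction executed also has two *start timers*, one of weight $-2$ and delay 700, the other of weight $2$ and delay 800.

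Let the *call* $c_\iota\le2J+2$ be the total contribution of call links and start timers to the field of $I_\iota$. Let the *match* $g_\iota\in[0,1]$ be the read signal if $b=1$, and one minus this signal if $b=0$. The fields are

$$h(I_\iota)=c_\iota+g_\iota-\tfrac32+Z\xi_{\rm drive}-2Z\xi_{\rm stop}-4Z\xi_{\rm timer},\tag{8}$$

$$h(O_\iota)=Z\xi_{\rm drive}-2R\pm(R-1),\tag{9}$$

$$h(M_i)=B\big(\xi_{\rm hold}-\tfrac12\big)+(\text{write and timer terms})\pm J.\tag{10}$$

The $\pm$ terms bound all the signals travelling in the unwanted direction. Three rules follow from Proposition 3.4.

* **Following.** If $I_\iota$ keeps one state during $[\tau-11,\tau-9]$, then $O_\iota$ has that state at $\tau$.
* **Resting.** If $I_\iota$ and $O_\iota$ have both been off for 11 time units, they stay off as long as $c_\iota+g_\iota\le6/5+o(1)$.
* **Holding.** If $M_i$ has kept one state for 11 time units, it keeps it as long as every write or timer term of the opposing sign is $o(1)$.

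The last two are obtained by induction on the iteration. Equation (10) also shows that a write or timer term of size $B-o(1)$ forces the state of the memory, provided that the opposing write and timer terms are $o(1)$.

### 4.2 One Step of the Machine

Put $\Delta=(2A+2)\omega=o(1)$. Consider a configuration of the machine whose next instruction is $\iota=(i,q,b)$, and let $\iota^*=(i,q,1-b)$. The network is *ready* for this configuration at a time $\tau_0\ge699$ if, with times measured from $\tau_0$:

* **(R1)** All input and output hubs are off during $[-202,0]$. The memories store the tape during $[-20,0]$.
* **(R2)** During $[0,499]$ all calls are $o(1)$, except possibly $c_\iota$ and $c_{\iota^*}$ during $[0,120]$. There, $c_{\iota^*}\le1+o(1)$. Moreover $c_\iota\ge4/5$ during $[\Delta,80]$.

For a halting configuration, (R2) requires instead that all calls be $o(1)$ during $[0,499]$.

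PROPOSITION 4.1. *If the network is ready for a non-halting configuration at time $\tau_0$, it is ready for the next configuration at some time in $[\tau_0+507,\ \tau_0+512]$. Moreover, $I_\iota$ is on during $[\tau_0+\Delta,\ \tau_0+98]$.*

PROOF. Times are measured from $\tau_0$.

*Step 1: the other instructions stay idle.* By (R1), all write signals reaching the memories are $o(1)$ during $[0,199]$. The memories thus hold during that interval. Consequently $g_\iota=1-o(1)$ and $g_{\iota^*}=o(1)$ during $[0,120]$. By (R2) and the resting rule, the hubs of all instructions other than $\iota$ stay off until time 499.

*Step 2: instruction $\iota$ emits one pulse.* The stop signal of $I_\iota$ is $o(1)$ during $[0,99]$, and its timer of delay 600 has expired. By (8), $I_\iota$ is on during $[\Delta,80]$. Hence $O_\iota$ is on during $[12,89]$, and the drive signal returning to $I_\iota$ is $1-o(1)$ during $[23,98]$. So $I_\iota$ is on during $[\Delta,98]$, and $O_\iota$ is on during $[12,107]$.

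The stop signal is then $1-o(1)$ during $[102,197]$. It outweighs all positive terms in (8), so $I_\iota$ is off during that interval. Hence $O_\iota$ is off during $[113,206]$. By the resting rule, both stay off until time 499.

*Step 3: the bit is written.* The write signal from $O_\iota$ is $1-o(1)$ during $[213,306]$. Those from the other output hubs are $o(1)$ until time 698. Thus $M_i$ is forced to $b'$ during $[213,306]$, and holds it until time 698. The other memories hold throughout.

*Step 4: the pulse starts sharply.* The hub $O_\iota$ is off until time 9 and on from time 12. Let $\sigma\in[8,12]$ be the time of the last iteration up to which it stays off, and let $\sigma'$ be the time of the next iteration. We claim that

$$O_\iota\text{ is on during }[\sigma+2\omega,\ 107].\tag{11}$$

Let $\bar x$ be the average emission of $I_\iota$ into the drive wires, for which $\ell=10L$. Write the argument of $\pi$ in time units, and put

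$$\varphi(\tau)=\sum_{\nu>0}\bar x(\nu)\,\pi(\tau-\nu),$$

where $\nu$ runs over the times of iterations. We have $\bar x=0$ during $[-10,0]$. By (6), for $\tau\in[8,13]$ the drive signal at $O_\iota$ lies between $\varphi(\tau)$ and $\varphi(\tau)+o(1)$. By (9), $O_\iota$ is on whenever $Z\varphi\ge3R$. Since it is not off at $\sigma'$, (9) also gives $Z\varphi(\sigma')\ge R/2$.

Take $\tau\in[\sigma'+\omega,12]$. There are two cases.

Suppose first that $\tau\le10-20\omega$. For lags up to $10-20\omega$, the ratio (7) is at least

$$1+\mu\,\frac{(20\sqrt L-1)\kappa}{10L\kappa}\ \ge\ 1+1.9\,\mu\omega .$$

The times $\sigma'$ and $\tau$ are at least $\sqrt L\,\kappa\ge1.5/(\mu\omega)$ iterations apart, and $e^{2.85}>8$. For large $L$, therefore, $\pi(\tau-\nu)\ge8\,\pi(\sigma'-\nu)$ for every $\nu>0$. It follows that $Z\varphi(\tau)\ge8Z\varphi(\sigma')\ge4R$.

Suppose now that $\tau>10-20\omega$. Since $\bar x\ge1/2$ during $[\Delta+\omega,12]$,

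$$\varphi(\tau)\ge\tfrac12\Pr\big(Y\le10-(2A+23)\omega\big).$$

Here $Y$ has mean at most 10 and standard deviation at least $2\omega$. The normal approximation gives $\varphi(\tau)\ge\frac12\Phi(-A-12)-o(1)$. By the choice of $Z$, again $Z\varphi(\tau)\ge4R$. This proves (11).

*Step 5: the successors are called.* Put $\tau_1=\sigma+500-A\omega\in[507,512]$, and apply Proposition 3.4 with $\alpha=A$ to the call links of $O_\iota$. The error is $1000/A^2+o(1)<1/10$.

During $[499,\tau_1]$ all calls are at most $1/5$, so all input and output hubs stay off. Together with Step 3, this gives (R1) at $\tau_1$.

During $[-202,\tau_1]$, all output hubs are off, except for $O_\iota$ between $\sigma$ and 113. During $[\tau_1,\tau_1+499]$, therefore, only the calls to the successors of $\iota$ can exceed $o(1)$. These calls are at most $1+o(1)$, and they are $o(1)$ from time $614<\tau_1+120$ on. By (11), they are at least $4/5$ from time $\sigma+2\omega+500+A\omega=\tau_1+\Delta$ until time $606>\tau_1+80$. This gives (R2), with the same $\Delta$ as before. $\square$

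### 4.3 Proof of Theorem 2.1

*Start.* During $[1,599]$, the timer of weight $-4Z$ contributes $-2Z+o(1)$ to (8), and keeps every input hub off. All output hubs are thus off from time 12. Their write signals are $o(1)$ from time 213, and their call signals from time 513. During $[213,599]$, the memory timers force the initial tape, which the memories then hold.

Apply Proposition 3.4(b) to the start timers, noting that $2\cdot1400/A^2<1/8$. Their total contribution is at most $1/8$ until time $700-A\omega$. It is at least $7/8$ during $[700+A\omega,799]$, and $o(1)$ from time 801 on. By the resting rule, the network is ready for the initial configuration at time $700-A\omega$.

*Statements 1 and 2.* Proposition 4.1 now applies once for each step. Its estimates are uniform, so one value of $L$ serves for all steps and all tapes. Within one time unit after each ready time, the evidence of the flag of $I_\iota$ passes from below $-1$ to above $1$, by Proposition 3.3. Let $t_j$ be an iteration at which it becomes positive in step $j$. A time unit has between $1.5L/\mu$ and $2L/\mu$ iterations, which gives statement 1.

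Once the network is ready for a halting configuration, the resting and holding rules keep every hub in its state forever. Taking $m_i$ to be the flag of $M_i$ gives statement 2.

*Geometry and perturbations.* Group the hubs by cell and apply Proposition 3.5. There is a constant $\eta>0$ such that moving the points and the penalty by at most $\eta$ changes the contact gains and the diagonal by at most $\epsilon/4$, and keeps all other gains below $-4U$. Here gains are measured from the unperturbed penalty. A run with error $\epsilon/2$ on the perturbed data is then a run with error $\epsilon$ for a matrix as in Section 3.1.

Finally, multiply all coordinates by an integer exceeding $2/\eta$ and $2/\epsilon$, multiply the penalty by its square, and round the coordinates. This yields integer data with the unit tolerances of the theorem.

*Statement 3.* If $T=\infty$, some instruction is executed infinitely often. The evidence of the flag of its input hub does not converge.

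Suppose that $T<\infty$ and that the run is exact. A message converges whenever its target does. The availabilities bounded by $\epsilon$ in the induction of Proposition 3.1 are now exactly zero. The targets of $r(i,i)$ for active $i$, and of each leaf's responsibility toward its contact, are therefore constants. So (3) and (4) become exact recursions with slightly modified constants.

At a port of a hub that stays on, the price target toward the wire is exactly 0, by Proposition 3.3. At a port of a hub that stays off, this price eventually exceeds $3/2$, and (3) no longer depends on it. At a dead end, the price converges. Hence the first responsibility of every oriented wire converges. Convergence propagates along the wires, and then along each spine from its two ends. So all $r(e,v)$ converge, and with them all $a(\cdot,v)$.

It remains to treat the auxiliary messages. All availabilities are at least $-3U-\epsilon$, so a far item never attains the maximum in (1). If $k$ is an edge or a leaf $v^\circ$, then $r(k,k)$ converges, and hence so does $a(\cdot,k)$. Consequently $r(v,v')$ converges. The leaves of an anchor $k$ ensure that $\liminf a_t(k,k)\ge4U-4\epsilon$, so $r(v',v'')$ and $r(v'',v')$ are eventually negative. The availabilities of the anchors thus converge, and then so do those of their leaves. All availabilities converge, and by (1) all responsibilities do too. $\square$

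### 4.4 Discussion

The difficulty of these datasets is specific to the message passing. An optimal clustering only assigns items along contacts, since an item assigned to a far exemplar would do better as its own exemplar. Contacts only join equal or adjacent groups of bounded size. Dynamic programming along the tape therefore finds an optimum with $\mathcal O(N)$ operations.

The closest results concern $K$-means. Vattani [17] obtained $2^{\Omega(N)}$ iterations in the plane, and Roughgarden and Wang [12] proved PSPACE-completeness. The theorem of Arthur, Manthey and Röglin [1] implies that exponential running time for $K$-means cannot survive inverse-polynomial noise. Max-product for bipartite matching is also fragile in this sense. Its convergence time is controlled by the gap between the two best solutions [2], and is polynomial with high probability after perturbation [3]. Corollary 2.2 shows that no such smoothed bound exists for AP.

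Several ingredients have precedents. Max-product for facility location was studied in [8], and (3)–(4) are a truncated form of the max-product recursion for independent sets [13]. Symmetric neural networks can simulate convergent computations [11, 15], with weights that grow with the running time. Delays are known to make symmetric networks oscillate [10], and computing with timed pulses is familiar from spiking neurons [9]. The construction above obtains delays and pulses from the AP equations themselves. It uses bounded weights, which is what allows the fixed dimension and the tolerance to noise.

## 5. DISCUSSION AND PERSPECTIVES

This paper shows that AP with damping in $[1/2,1)$ has no polynomial bound on its convergence time, in the worst case or in the smoothed sense, already in dimension three. Predicting its result is PSPACE-hard. Hence, unless P = PSPACE (or BPP = PSPACE for randomized methods), every polynomial-time substitute for AP must depart from its limiting exemplars on some inputs. This includes AP itself when it is stopped after polynomially many iterations. Worst-case guarantees for schemes such as that of [18] are thus better sought relative to the optimal distortion than relative to the output of AP.

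A first limitation is the size of the constants. They are enormous, and the theorem says nothing about the behaviour of AP on typical data of practical size. Another concerns stopping rules. Implementations stop when the exemplars are unchanged over a window of iterations. Theorem 2.1 rules out an early stop for windows longer than $C/\mu$. A shorter window may stop the run early, with exemplars that need not be the final ones.

The cases of dimensions one and two, and of damping below $1/2$, remain open. So does the convergence time on independent samples from a fixed density, which is the setting of the scaling analysis in [7, 18].

## APPENDIX

### A. PROOF OF PROPOSITION 3.5

We first place the items so that contacts have length 1 or slightly less, and all other pairs are at distance at least 1.2. A small adjustment then produces the exact gains.

*The graph.* Draw the spines on the first coordinate axis, in the order of the groups, with edges of length 2 and gaps of length 20 between spines. All ports then have distinct abscissas, which are multiples of 20.

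A timer wire runs straight from its port $(x,0,0)$ to $(x,2\ell,0)$. A wire between ports of abscissas $x<x'$ follows the path

$$(x,0,0)\to(x,y,0)\to(x,y,z)\to(x',y,z)\to(x',y,0)\to(x',0,0).$$

Here $y$ is a positive multiple of 20, chosen to be different for any two wires whose intervals $[x,x']$ meet. These intervals have bounded length and each meets boundedly many others. A greedy choice thus keeps $y$ bounded independently of $L$ and $n$.

With edges of length 2, the path has $y+z+(x'-x)/2$ edges. For large $L$, an even height $z\ge20$ makes this number equal to $\delta L$. If the wire must have odd length, replace $k$ consecutive edges in the middle third of a vertical segment by $k+1$ equal ones, with $k$ of order $L$. These edges have length $2-o(1)$.

Segments meet only in pairs and at right angles, at ports and corners, which we call *joints*. Distinct joints are at least 20 apart, and so are segments that do not meet. Place each edge item at the midpoint of its edge.

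*The eight items of a vertex.* Given orthonormal vectors $\mathbf n,\mathbf m$ at a vertex $v$, place

$$v^\circ=v-\mathbf n,\qquad v'=v+\mathbf n,\qquad v''=v+2\mathbf n .$$

Put the leaves of $v'$ at $v+\mathbf n\pm\mathbf m$, and those of $v''$ at $v+2.6\,\mathbf n\pm0.8\,\mathbf m$. In this set of eight items, contacts have length 1 and other distances are at least $\sqrt2$. The set lies within distance 3 of $v$.

If $v$ is not a joint, take $\mathbf n$ and $\mathbf m$ perpendicular to its segment. If $v$ is within distance 8 of a joint, or is one, take $\mathbf n$ normal to the plane of the two segments at that joint. At the joint itself, take $\mathbf m$ at $45^\circ$ to both segments.

*Separation.* Items attached to points of the drawing at least 8 apart are at distance at least 2. On one segment, the sets of different non-joint vertices lie in parallel planes at least $2-o(1)$ apart. Apart from contacts, their items are at distance at least $\sqrt2-o(1)$ from the edge items of that segment.

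It remains to consider items attached within distance 8 of a joint. Project them onto the plane of the joint, with the joint as origin and its two segments along the axes. The set of the joint projects into a diagonal segment of half-length 1. Every other set projects into a segment $\{2j\}\times[-1,1]$ or $[-1,1]\times\{2j\}$, with $j\ne0$. These segments are at mutual distance at least $2-1/\sqrt2>1.2$.

The edge items lie at odd positions on the axes, at distance at least $1/\sqrt2$ from all these segments. Anchors and leaves are at height at least 1 above or below the plane, and hence at distance at least $\sqrt{3/2}>1.2$ from the edge items. Finally, an edge item is at distance at least $\sqrt2$ from other edge items and from non-incident vertices.

*The gains.* Scale the picture by a large integer $\Gamma$, and set $s_*=\Gamma^2+3U$. A contact of gain $w$ must have squared length $\Gamma^2+3U-w$, which is at least its present squared length.

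Move each edge item perpendicularly to its segment until both its contacts have the required length. The contacts within each set of eight items form a tree rooted at $v$. Lengthen them along their own directions, starting from the root. Each item moves by at most $\mathcal O(\sqrt U)+o(1)\Gamma$, which is below $\Gamma/20$ for large $\Gamma$ and $L$.

All other pairs thus remain at distance at least $1.1\,\Gamma$. Their gain is at most $3U-0.21\,\Gamma^2$, which is below $-5U$ for large $\Gamma$.

For fixed $L$, each group contributes boundedly many points. Each point is a lattice point plus one of boundedly many offsets. The claims on the size and the computation of the coordinates follow. $\square$
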